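\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\MI}{\mathbb{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\BS}{\mathcal{B}}
\newcommand{\CS}{\mathcal{C}}
\newcommand{\NE}{\mathcal{NE}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{On a Phase Transition in the Sample Complexity of\\ Learning Graphical Games under Local Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many observations of joint behavior are needed to learn the pure-strategy Nash equilibria (PSNE) of a graphical game, when each player's action is independently corrupted with probability $\eta$.
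The goal is to recover the PSNE set with precision and recall $1-\eps$.
We consider games with $n$ players, each interacting with at most $k$ others, and we prove that the sample complexity has a phase transition at $\eta=\Theta(1/k^2)$.
Below the transition it is $\Theta(n\log n/\eps)$, as if there were no noise, and maximum likelihood attains this rate even when the noise is unknown.
Above the transition it is $\Theta(n^2\log n/\eps^2)$.
The first result follows from a dimension-free reverse data-processing inequality, valid for every bounded-degree system of constraints.
The second follows from a game on a Ramanujan graph, in which a conservation law lets very little noise conceal a rare event.
If only the number of parents is bounded, then every positive noise rate gives the quadratic rate.
\end{abstract}

\section{Introduction}

Non-cooperative game theory explains collective behavior through individual incentives.
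Its basic prediction is that the outcomes we see are \emph{Nash equilibria}~\cite{Nash51}.
In a large population, however, we should not expect to see an exact equilibrium even once.
Some players err, and some actions are recorded incorrectly.

\paragraph{Algorithmic Game Theory and Applications.}
Graphical games~\cite{Kearns01} describe large populations in which each payoff depends on few players.
Many questions about them are questions about the whole set of pure-strategy Nash equilibria (PSNE).
For instance, the most influential legislators in~\cite{Irfan14} are defined by which equilibria remain once their votes are fixed.

\paragraph{Learning Graphical Games.}
Honorio and Ortiz~\cite{Honorio15} proposed to infer the PSNE set from observed joint actions by maximum likelihood estimation (MLE).
Honorio~\cite{Honorio16} studied the sample complexity of this task under \emph{global} noise, where each observation is either an exact equilibrium or a uniformly random non-equilibrium.
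The first problem left open there is \emph{local} noise, where an equilibrium is drawn and each action is then corrupted independently.
In that model a typical observation contains $\eta n$ errors.

\paragraph{Contributions.}
We determine the minimax sample complexity under local noise, outside a constant-factor window of noise rates.
Suppose that each player has at most $q$ actions and interacts with at most $k$ others, where $k$ exceeds an absolute constant.
Theorems~\ref{thm:low}, \ref{thm:any} and~\ref{thm:nec} show that the number of samples needed for precision and recall $1-\eps$ is
\begin{equation}\label{eq:main}
\begin{cases}
\Theta\big(n\log n/\eps\big) & \text{if } \ 0\le\eta\le 1/(6000\,q^3k^2),\\[2pt]
\Theta\big(n^2\log n/\eps^2\big) & \text{if } \ 300\,q/k^2\le\eta<1/2 .
\end{cases}
\end{equation}
Here $k,q,\eta$ are fixed, and $\eps$ ranges from a small constant down to any fixed inverse power of $n$.
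Thus noise costs only a constant factor up to a rate of order $1/k^2$, and a factor $n/\eps$ beyond it.

In the first regime, the noise may be unknown, asymmetric and different for every player.
The reason is Lemma~\ref{lem:reverse}: such noise preserves the distance between any two PSNE sets up to an \emph{absolute} constant, although it corrupts a constant fraction of every observation.

We also settle the sparse class of~\cite{Honorio16}, in which only the number of parents is bounded.
For every $k\ge3$, the first rate holds at $\eta=0$ and the second holds at every $\eta\in(0,1/2)$.

\paragraph{Discussion.}
For global noise, the sufficient condition in~\cite{Honorio16} is $O(kn\log^2n)$ samples times a factor at least quadratic in the number of equilibria.
The closest results for local noise are those of Ghoshal and Honorio~\cite{Ghoshal17,Ghoshal18}, who give polynomial-time methods based on logistic regression.
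They require every equilibrium to be more likely than every non-equilibrium.
Their bounds depend on eigenvalues of a population Hessian, and exact recovery requires a payoff margin.
We make no such assumptions, but our results are statistical and our estimators are not efficient.

Without noise, the related problem of learning a CNF formula from uniform solutions is studied in~\cite{Feng25}.
Structure learning of Markov random fields from noisy samples is studied in~\cite{Bresler13,Goel19}.
For Ising models of bounded width, independent noise of known rate changes the sample complexity bound only by a factor independent of $n$~\cite{Goel19}.
In those models every local pattern has probability bounded away from zero.
Equilibrium conditions are hard constraints, so a local pattern can be possible but very rare.
The transition in eq.~\eqref{eq:main} is about whether noise conceals such patterns.

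Thresholds at which a branching factor balances a Bhattacharyya coefficient, here $k\sqrt\eta\asymp1$, are known for cycle codes~\cite{Decreusefond97} and planted matchings~\cite{Ding21}, and they guided our construction.
They concern decoding one configuration of a known model.
To our knowledge, a transition in the rate of \emph{learning the model} has not been shown before for games or constraint systems.
It calls for more than a failure of decoding: Lemma~\ref{lem:token} shows that a posterior is as diffuse as the uniform distribution, up to a constant.

\section{Graphical Games}

Let $V=\{1,\dots,n\}$ be the set of players.
Player $i$ has an action set $A_i$ with $2\le|A_i|\le q$, and $\A=\prod_iA_i$.
In a \emph{polymatrix graphical game} $\G$, player $i$ has a set of parents $\mathrm{pa}(i)\subseteq V\setminus\{i\}$ and a payoff
\[
u_i(x)=u_{ii}(x_i)+\sum_{j\in\mathrm{pa}(i)}u_{ij}(x_i,x_j).
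\]
Player $i$ \emph{best-responds} at $x\in\A$ if no change of $x_i$ alone increases $u_i(x)$.
The PSNE set $\NE(\G)$ consists of the joint actions at which all players best-respond.

Whether $i$ best-responds depends only on the actions in the \emph{family} $V_i=\{i\}\cup\mathrm{pa}(i)$.
Two players \emph{interact} if they belong to a common family.
This defines the undirected \emph{interaction graph}, in which every family is a clique.

\paragraph{Equivalence Classes.}
Games with the same PSNE set generate the same data, so the PSNE set is the object to be learned~\cite{Honorio15,Honorio16}.
For nonempty $N,N'\subseteq\A$, let
\[
\rho(N,N')=1-\frac{|N\cap N'|}{\max(|N|,|N'|)} .
\]
This is the total variation distance between the uniform distributions on $N$ and $N'$.
It is at most $\eps$ exactly when precision and recall are both at least $1-\eps$.
If $\rho(N,N')<1/(|N|+1)$, then $N=N'$.

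\paragraph{Main Assumptions.}
\begin{itemize}
\item The graph and the payoffs are unknown, and only joint actions are observed.
\item Samples are independent. Each comes from a uniformly random equilibrium, as in~\cite{Honorio15,Honorio16}.
\item No condition is placed on payoff margins, on correlations, or on the number of equilibria, provided that one exists.
\end{itemize}

\section{Learning Graphical Games}

Fix $1\le k<n$.
Let $\HS$ be the class of polymatrix graphical games with at most $k$ parents per player and a nonempty PSNE set.
Let $\BS\subseteq\HS$ consist of the games whose interaction graph has maximum degree at most $k$.
As in~\cite{Honorio16}, $d(\CS)$ denotes the number of PSNE sets of games in a class $\CS$.
The best-response condition of a player is specified by $k$ other players and a set of patterns on $k+1$ players.
Hence
\begin{equation}\label{eq:count}
\log d(\BS)\le\log d(\HS)\le n\,(k\log n+q^{k+1}).
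\end{equation}

A \emph{local noise process} is a product channel $W(y\mid x)=\prod_iW_i(y_i\mid x_i)$ on $\A$.
It has \emph{level} $\eta$ if $W_i(c\mid c)\ge1-\eta$ for all $i$ and $c\in A_i$.
The \emph{symmetric} noise of rate $\eta$ replaces each action, with probability $\eta$, by a uniformly random different action.
A sample is obtained by drawing $X$ uniformly from $N=\NE(\G)$ and then drawing $Y$ from $W(\cdot\mid X)$.
Its probability mass function is
\[
P_{N,W}(y)=\frac1{|N|}\sum_{x\in N}W(y\mid x).
\]
The dataset $S$ consists of $m$ independent copies of $Y$.

The \emph{sample complexity} $m^*(\CS,\eta,\eps)$ is the least $m$ for which some estimator $\widehat N$ satisfies $\rho(\widehat N,\NE(\G))\le\eps$ with probability at least $2/3$ for every $\G\in\CS$, under symmetric noise of rate $\eta$.
The estimator knows $\eta$ and may output any nonempty subset of $\A$.

\section{Sufficient Samples for PSNE Recovery}

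This section proves the two upper bounds in eq.~\eqref{eq:main}.
Let
\[
\eta_0=\frac1{6000\,q^3k^2}.
\]

\paragraph{Local Decoding.}
We begin by showing that weak noise leaves each action decodable.
The proof is a Peierls argument~\cite{Peierls36}.
It is important that the bound holds for \emph{every} equilibrium, since it will be applied to rare ones.

\begin{lemma}[Local decoding]\label{lem:decode}
Let $N=\NE(\G)$ with $\G\in\BS$, and let $W$ have level $\tau$, where $\beta\equiv2q\sqrt\tau\le1/(2ek)$.
For every $x\in N$ and $i\in V$,
\begin{align}
\E\big[\,\P(X_i\ne x_i\mid Y)\ \big|\ X=x\big]&\le2\beta,\label{eq:dec1}\\
\E\big[\,\P(X_i=x_i\mid Y_{-i})^{-1/2}\ \big|\ X=x\big]&\le2q.\label{eq:dec2}
\end{align}
\end{lemma}

\begin{proof}
Let $x'\in N$ with $x'_i\ne x_i$.
Let $D$ be the component of $i$ in the subgraph of the interaction graph induced by $\{j:x'_j\ne x_j\}$.
Let $x''$ agree with $x$ on $D$ and with $x'$ elsewhere.
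Since families are cliques, $x''$ agrees with $x$ on every family that meets $D$, and with $x'$ on every other family.
Thus $x''\in N$ and $x''_i=x_i$.
The triple $(x'',D,x'_D)$ determines $x'$.
Therefore, whenever $W(y\mid x)>0$,
\begin{equation}\label{eq:odds}
\frac{\P(X_i\ne x_i\mid Y=y)}{\P(X_i=x_i\mid Y=y)}
\le\sum_D\sum_z\prod_{j\in D}\frac{W_j(y_j\mid z_j)}{W_j(y_j\mid x_j)} .
\end{equation}
Here $D$ ranges over connected sets containing $i$, and $z$ over assignments to $D$ that differ from $x$ in every coordinate.

There are at most $(ek)^{t-1}$ such sets of size $t$~\cite[Lemma~2.1]{Borgs13}.
For actions $c\ne c'$, the Cauchy--Schwarz inequality gives
\[
\sum_{y_j}\sqrt{W_j(y_j\mid c)\,W_j(y_j\mid c')}\le\sqrt{W_j(c\mid c')}+\sqrt{1-W_j(c\mid c)}\le2\sqrt\tau .
\]
The square root is subadditive.
So, given $X=x$, the expected square root of the odds in eq.~\eqref{eq:odds} is at most $\sum_{t\ge1}(ek)^{t-1}\beta^t\le2\beta$.
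A probability is at most the square root of its odds, which proves eq.~\eqref{eq:dec1}.

If $Y_i$ is not observed, then eq.~\eqref{eq:odds} holds with the factor $j=i$ omitted.
The expected square root of the odds is then at most $(q-1)\sum_{t\ge1}(ek\beta)^{t-1}\le2(q-1)$.
Since $\sqrt{1+o}\le1+\sqrt o$ for $o\ge0$, eq.~\eqref{eq:dec2} follows.
\end{proof}

\paragraph{Reverse Data Processing.}
Noise can only bring two distributions closer.
We now show that, for PSNE sets, weak noise does so by at most a constant factor.
The idea is to locate, from the observation, a player who fails to best-respond in the second game.
The second game must blame this on noise, and so it predicts that some neighboring observation is far more likely.
The first game makes no such prediction.

\begin{lemma}[Reverse data-processing inequality]\label{lem:reverse}
Let $N,N'$ be the PSNE sets of $\G,\G'\in\BS$, and let $W,W'$ be any two local noise processes of level $\eta_0$.
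Then $P=P_{N,W}$ and $P'=P_{N',W'}$ satisfy
\[
\sum_{y\in\A}\Big(\sqrt{P(y)}-\sqrt{P'(y)}\Big)^2\ \ge\ \frac{\rho(N,N')}{100}.
\]
\end{lemma}

\begin{proof}
By symmetry, assume $|N|\ge|N'|$.
Let $(X,Y)$ be generated by $(N,W)$, so that $\rho\equiv\rho(N,N')=\P[X\notin N']$.
Let $V'_l$ be the family of $l$ in $\G'$, and note that $|V'_l|\le2k$.
Let $F(x)$ be the first player who does not best-respond at $x$ in $\G'$, with $F(x)=\infty$ for $x\in N'$.
Put
\[
\lambda=2\eta_0,\qquad\tau=2q\eta_0,\qquad\beta=2q\sqrt\tau,\qquad\text{so that}\quad k\beta\le1/27 .
\]

\emph{Step 1: a smooth decoder.}
Apply randomized response~\cite{Warner65} to $Y$.
That is, draw each $\widetilde Y_i$ independently, with weight $1$ on $Y_i$ and weight $\lambda$ on every other action.
The channel from $X$ to $\widetilde Y$ has level $\tau$.
Then draw $\widetilde X$ from the posterior distribution of $X$ given $\widetilde Y$.
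Given $\widetilde Y$, the variables $X$ and $\widetilde X$ are independent and identically distributed, so the pair $(X,\widetilde X)$ is exchangeable (the Nishimori identity~\cite{Zdeborova16}).

Let $K(\cdot\mid y)$ be the distribution of $\widetilde X$ when this procedure is run on $y\in\A$.
If $y$ and $y'$ differ in one coordinate, then
\begin{equation}\label{eq:smooth}
\lambda K(\cdot\mid y)\le K(\cdot\mid y').
\end{equation}

\emph{Step 2: two test functions.}
Write $y'\sim_ly$ if $y$ and $y'$ differ in exactly one coordinate, and that coordinate is in $V'_l$.
Call $(l,y)$ \emph{stable} if $\lambda\sum_{y'\sim_ly}P(y')\le P(y)/2$.
Let $B_{l,y}=\{x:F(x)=l,\ x_{V'_l}=y_{V'_l}\}$, and define
\[
f_l(y)=1[(l,y)\text{ is stable}]\,K(B_{l,y}\mid y),\qquad
f=\sum_{l\in V}f_l,\qquad
g(y')=\lambda\sum_{l\in V}\sum_{y\sim_ly'}f_l(y).
\]
Clearly $0\le f\le1$.
For fixed $y'$, the sets $B_{l,y}$ with $y\sim_ly'$ are pairwise disjoint.
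By eq.~\eqref{eq:smooth}, we also have $0\le g\le1$.
Exchanging sums and using stability gives
\begin{equation}\label{eq:first}
\E_P\,g=\sum_{l,y}f_l(y)\,\lambda\sum_{y'\sim_ly}P(y')\le\tfrac12\,\E_Pf .
\end{equation}

If $f_l(y)>0$, then $l$ does not best-respond at $y$ in $\G'$.
Thus every $x'\in N'$ differs from $y$ at some $i\in V'_l$.
Replacing $y_i$ by $x'_i$ gives $y'\sim_ly$ with $W'(y\mid x')\le\lambda W'(y'\mid x')$.
Averaging over $x'$ yields $P'(y)\le\lambda\sum_{y'\sim_ly}P'(y')$, and therefore
\begin{equation}\label{eq:second}
\E_{P'}f\le\E_{P'}\,g .
\end{equation}

\emph{Step 3: $\E_Pf\ge\rho/2$.}
Condition on $X=x$ with $F(x)=l<\infty$, and let $T=\sum_{i\in V'_l}\P(X_i=x_i\mid Y_{-i})^{-1/2}$.
Consider three bad events.
\begin{itemize}
\item $Y_{V'_l}\ne x_{V'_l}$. This has probability at most $2k\eta_0\le k\beta$.
\item $\widetilde X_{V'_l}\ne x_{V'_l}$. This has probability at most $4k\beta$, by eq.~\eqref{eq:dec1} applied to $\widetilde Y$.
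\item $T>1/(2\sqrt\lambda)$. This has probability at most $8kq\sqrt\lambda\le4k\beta$, by eq.~\eqref{eq:dec2} and Markov's inequality.
\end{itemize}
Outside the first event, $P(Y_i\mid Y_{-i})\ge\frac12\P(X_i=x_i\mid Y_{-i})$ for all $i\in V'_l$.
If the third event also fails, then
\[
\sum_{y'\sim_lY}\frac{P(y')}{P(Y)}\le\sum_{i\in V'_l}\frac1{P(Y_i\mid Y_{-i})}\le2T^2\le\frac1{2\lambda},
\]
so $(l,Y)$ is stable.
Outside the second event, $F(\widetilde X)\le F(X)$.

It remains to exclude that decoding creates an earlier violation.
We remove the conditioning and use exchangeability:
\[
\P[F(\widetilde X)<F(X)]=\P[F(X)<F(\widetilde X)]\le4k\beta\rho .
\]
Hence, with probability at least $(1-13k\beta)\rho\ge\rho/2$, there is an $l$ such that $(l,Y)$ is stable and $\widetilde X\in B_{l,Y}$.
The probability of this event is $\E_Pf$.

\emph{Step 4: conclusion.}
Let $h=\|\sqrt P-\sqrt{P'}\|_2$.
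For any function $\varphi$ with values in $[0,1]$, the triangle inequality gives $|\sqrt{\E_P\varphi}-\sqrt{\E_{P'}\varphi}|\le h$.
By eqs.~\eqref{eq:second} and~\eqref{eq:first},
\[
\sqrt{\E_Pf}\le\sqrt{\E_{P'}g}+h\le\sqrt{\E_P\,g}+2h\le\sqrt{\E_Pf/2}+2h .
\]
Thus $h^2\ge\frac14(1-2^{-1/2})^2\rho/2\ge\rho/100$.
\end{proof}

\paragraph{Sufficient Samples below the Transition.}
The standard Hellinger analysis of MLE (see, e.g.,~\cite{Wong95}) now gives the noiseless rate, with absolute constants.

\begin{theorem}[Sufficient samples for weak noise]\label{thm:low}
Fix $\eps,\delta\in(0,1)$.
Let $S$ be drawn from $P_{N,W}$, where $N$ is the PSNE set of a game in $\BS$ and $W$ has level $\eta_0$.
Then $\P[\rho(\widehat N,N)\le\eps]\ge1-\delta$ in each of the following cases.
\begin{enumerate}
\item[(a)] $W$ is known, $\widehat N$ maximizes the likelihood over $\BS$, and $m\ge\frac{200}\eps\log\frac{d(\BS)}\delta$.
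\item[(b)] $W$ is unknown, the likelihood is maximized jointly over $\BS$ and all local noise processes of level $\eta_0$, and $m\ge\frac{400}\eps\big(\log\frac{d(\BS)}\delta+nq^2\log\frac{2\cdot10^6nq}{\eps^2}\big)$.
\end{enumerate}
In particular, $m^*(\BS,\eta,\eps)=O(n\log n/\eps)$ for fixed $k,q$ and all $\eta\le\eta_0$.
\end{theorem}

\begin{proof}
Let $P=P_{N,W}$, and let $P'=P_{N',W'}$ be a candidate with $\rho(N,N')>\eps$.
By Lemma~\ref{lem:reverse}, $\sum_y\sqrt{P(y)P'(y)}\le1-\eps/200$.
By Markov's inequality,
\[
\P\Big[\prod_{y\in S}\sqrt{P'(y)/P(y)}\ge1\Big]\le e^{-m\eps/200}.
\]
A union bound proves (a).

For (b), round the entries of each $W'_i$ up to multiples of $\gamma=\eps^2/(10^6nq)$.
This gives a function $\overline P\ge P'$ of total mass at most $(1+q\gamma)^n$.
By Cauchy--Schwarz,
\[
\sum_y\sqrt{P(y)\overline P(y)}\le1-\frac\eps{200}+\sqrt{(1+q\gamma)^n-1}\le1-\frac\eps{400}.
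\]
There are at most $d(\BS)(2/\gamma)^{nq^2}$ such functions.
If $P'$ is a maximizer, then $\prod_{y\in S}\overline P(y)/P(y)\ge1$.
The same union bound proves (b).
The last claim follows from (a) and eq.~\eqref{eq:count}.
\end{proof}

\paragraph{Remark.}
Taking $\eps=1/(|N|+2)$ in (a) gives \emph{exact} recovery from $O(|N|\,n\log n)$ samples.
The proofs above use only that $N$ is defined by constraints on cliques of a graph of maximum degree $k$.
They therefore apply to arbitrary local payoffs, and to bounded-degree CNF formulas.
For $\eta=0$ we have $\sum_y\sqrt{P(y)P'(y)}\le\sqrt{1-\rho}$ for all sets, so $m^*(\HS,0,\eps)=O(n\log n/\eps)$ as well.

\paragraph{Sufficient Samples at Every Noise Rate.}
The quadratic upper bound is simpler.
It inverts the noise on small sets of players, a standard device also used in~\cite{Goel19}.

\begin{theorem}[Sufficient samples for arbitrary noise]\label{thm:any}
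For fixed $k,q$ and $\eta<1/2$, we have $m^*(\BS,\eta,\eps)\le m^*(\HS,\eta,\eps)=O(n^2\log n/\eps^2)$.
\end{theorem}

\begin{proof}
The symmetric matrix $W_i$ has eigenvalues at least $1-2\eta$.
Let $D$ be a set of at most $k+1$ players, and let $B$ be a set of patterns on $D$.
The statistic $\sum_{z\in B}\prod_{i\in D}W_i^{-1}(Y_i,z_i)$ is bounded by a constant and has mean $\P[X_D\in B]$.
There are $O(n^{k+1})$ pairs $(D,B)$.
By Hoeffding's inequality, $O(n^2\log n/\eps^2)$ samples estimate all these probabilities within $\eps/(2n)$, with probability at least $2/3$.
Assume that this happens.

Call a game in $\HS$ \emph{plausible} if, for every player, the estimated probability of not best-responding is at most $\eps/(2n)$.
Let $\widehat N$ be a smallest PSNE set of a plausible game.
The true game is plausible, so $|\widehat N|\le|N|$.
A union bound over players gives $\rho(\widehat N,N)=\P[X\notin\widehat N]\le\eps$.
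\end{proof}

\section{Necessary Samples for PSNE Recovery}

This section proves the matching lower bounds.
The main step is to build a game whose equilibria carry a single token at one of $M$ places, such that the location of the token can be read locally from $X$ but is hidden in $Y$.
Until Theorem~\ref{thm:nec}, actions are binary and are flipped with probability $\eta\in(0,1/2)$.
We write $\lambda=\eta/(1-\eta)$.
The letters $c,C$ denote positive constants that may change between occurrences and do not depend on $M$, $n$ or $\eps$.

\paragraph{Orientations with One Token.}
Let $p\ge73$ be a prime with $p\equiv1\pmod4$, and put $b=p+1=2a$.
For every prime $p'\equiv1\pmod{4p}$, Lubotzky, Phillips and Sarnak~\cite{LPS88} construct a $b$-regular graph $\Gamma$ on $M=p'(p'^2-1)/2$ vertices with the following properties.
All eigenvalues except the largest have absolute value at most $2\sqrt b$, and the girth is at least $\frac23\log_bM$.
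By the prime number theorem for arithmetic progressions, every interval $[t/2,t]$ with $t$ large contains such an $M$.
We assume that $M$ is large, and put
\[
L=\lceil\log_2M\rceil,\qquad s=\lfloor\tfrac18\log_bM\rfloor .
\]
Then $L/s\le C$, $2^{-s}\le M^{-c}$, and balls of radius $2s$ induce trees.

Fix a vertex $v_0$.
For an orientation $x$ of the edges of $\Gamma$, let
\[
h_v(x)=\mathrm{outdeg}_x(v)-a+1[v=v_0],\qquad N_\Gamma=\{x:h_v(x)\ge0\text{ for all }v\}.
\]
The set $N_\Gamma$ contains the Eulerian orientations, so it is nonempty.
Every orientation satisfies $\sum_vh_v(x)=1$.
Hence each $x\in N_\Gamma$ has a unique vertex $U(x)$ with $h_{U(x)}(x)=1$, which we call the \emph{token}.

All \emph{paths} below are self-avoiding.
Reversing a directed path from $U(x)$ to $v$ gives an element of $N_\Gamma$ with its token at $v$.
We begin by counting such paths.

\begin{lemma}[Number of paths]\label{lem:paths}
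Let $x\in N_\Gamma$, and let $v,v'$ be vertices.
\begin{enumerate}
\item[(a)] At most $2a^t$ directed paths of length $t$ start at $v$. For $t=2L$, at least $a^{2L}/4$ do.
\item[(b)] At most $Ca^t(2^{-t}+1/M)$ directed paths of length $t$ go from $v$ to $v'$.
\item[(c)] If $Q$ is a path of length $2L$ in $\Gamma$ and $t\le s$, then at most $C$ paths of length $t$ join $v$ to a vertex of $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the walk from $v$ that follows uniformly random outgoing edges.
All out-degrees equal $a$, except for at most one $a+1$ and one $a-1$.
So each directed path of length $t$ from $v$ has probability between $a^{-t}/2$ and $2a^{-t}$.
The walk never backtracks, so two visits to a vertex are more than $s$ steps apart.
Given the past, the walk is at a specified vertex $s$ steps later with probability at most $(a-1)^{-s}$.
Hence it repeats a vertex within $2L$ steps with probability at most $4L^2(a-1)^{-s}\le1/2$.
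This proves (a).

Let $f_t$ be the distribution of the walk at time $t$, and let $A$ be the adjacency matrix of $\Gamma$.
Entrywise, $0\le f_{t+1}\le f_tA/(a-1)$.
Since $b\ge74$,
\[
\|f_{t+1}\|_2\le\frac{b/\sqrt M+2\sqrt b\,\|f_t\|_2}{a-1}\le\frac3{\sqrt M}+\frac{\|f_t\|_2}2 .
\]
Thus $\|f_t\|_2\le2^{-t}+6/\sqrt M$.
The same holds for the distribution $f'_t$ of the walk from $v'$ along incoming edges.
Splitting paths at the midpoint, the count in (b) is at most $4a^t\|f_{\lfloor t/2\rfloor}\|_2\|f'_{\lceil t/2\rceil}\|_2$.
This proves (b).

For (c), cut $Q$ into at most $C$ subpaths of length at most $s$.
A subpath containing a vertex at distance $t$ from $v$ lies in the ball of radius $2s$ around $v$.
That ball is a tree.
So the subpath has at most two vertices at depth $t$, and each is reached from $v$ by one path of length $t$.
\end{proof}

\paragraph{Overlaps of Paths.}
Next, we bound an exponential moment of the overlap of two paths, in the spirit of~\cite{Benjamini98}.
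Assume from now on that
\begin{equation}\label{eq:high}
a^2\eta\ge8 .
\end{equation}
Fix a path $Q$ of length $2L$.
Label the edges of a path $P$ alternately by $2$ and $1/\eta$.
Let $\omega_Q(P)$ be $a^{-|P|}$ times the product of the labels on the edges shared with $Q$, maximized over the two alternating labelings.
This weight is submultiplicative under concatenation.
By eq.~\eqref{eq:high}, $\sqrt{2/\eta}\le a/2$, and so
\begin{equation}\label{eq:weight}
a^{-|P|}\le\omega_Q(P)\le C\,2^{-|P|}.
\end{equation}

\begin{lemma}[Overlap bound]\label{lem:overlap}
Let $x\in N_\Gamma$, and consider directed paths $P$ of length $2L$.
\begin{enumerate}
\item[(a)] Those that start at a given vertex, and visit $Q$ at some time $t\ge t_0$, have total weight at most $C(2^{-t_0}+M^{-c})$.
\item[(b)] Those with the same end vertices as $Q$ have total weight at most $C/M$.
\end{enumerate}
\end{lemma}

\begin{proof}
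We first show that, for $t\le2L$, the directed paths of length $t$ between two given vertices have total weight at most
\begin{equation}\label{eq:crude}
L^C(2^{-t}+1/M).
\end{equation}
Divide the time interval into a bounded number of blocks of at most $s$ steps.
In each block in which the path visits $Q$, cut it at the first and last visit.
There are at most $L^C$ choices for the times and vertices of the cuts.
Each piece either has length at most $s$ or contains no edge of $Q$.
A piece of the first kind is determined by its ends, and eq.~\eqref{eq:weight} applies.
For pieces of the second kind, Lemma~\ref{lem:paths}(b) applies.
In both cases, the pieces of length $t'$ with given ends have total weight at most $C(2^{-t'}+1/M)$.
Multiplying over the bounded number of pieces proves eq.~\eqref{eq:crude}.

For (a), let $t\ge t_0$ be the time of the last visit to $Q$.
The continuations after time $t$ have total weight at most $2$, by Lemma~\ref{lem:paths}(a).
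For $t\le s$, the initial parts have total weight at most $C2^{-t}$, by Lemma~\ref{lem:paths}(c) and eq.~\eqref{eq:weight}.
By eq.~\eqref{eq:crude}, all times $t>s$ together contribute at most $L^C(2^{-s}+1/M)\le M^{-c}$.

For (b), first consider paths that visit $Q$ at a time in $[s,2L-s]$.
Cut at that visit and apply eq.~\eqref{eq:crude} to both parts.
The total weight is at most $L^C(2^{-s}+1/M)(2^{-L}+1/M)\le1/M$.
Every other path consists of an initial part of length $t_1<s$ ending on $Q$, a final part of length $t_2<s$ starting on $Q$, and a middle part of length at least $L$ with no edge of $Q$.
By Lemma~\ref{lem:paths}(b,c) and eq.~\eqref{eq:weight}, their total weight is at most $\sum_{t_1,t_2}C2^{-t_1-t_2}(2^{-L}+1/M)\le C/M$.
\end{proof}

\paragraph{Hiding the Token.}
We now show that the token cannot be located.
This may be surprising, since for $\eta\asymp1/b^2$ all the edges at the token are usually observed correctly.
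The reason is that two steps offer $a^2$ routes, of which about $a^2\eta$ end with a corrupted edge.
Moving the token along such a route creates one error and removes another, so the likelihood does not change.
These are the moves of the worm algorithm~\cite{Prokofev01}.

\begin{lemma}[Hidden token]\label{lem:token}
Assume eq.~\eqref{eq:high}.
Let $X$ be uniform on $N_\Gamma$, let $Y$ be obtained by reversing each edge independently with probability $\eta$, and let $\pi(u)=\P(U(X)=u\mid Y)$.
Then
\[
\sum_u\E[\pi(u)^2]\le C/M .
\]
Moreover, at least $cM$ vertices $u$, called \emph{good}, satisfy $\P[U(X)=u]\ge1/(4M)$ and $\E[\pi(u)^2]\le C/M^2$.
\end{lemma}

\begin{proof}
Let $\xi$ be the set of edges on which $X$ and $Y$ differ, and let $w$ be its probability mass function.
We use $\oplus$ both for symmetric difference and for reversing a set of edges.

For $0\le\ell\le L$, the \emph{$\ell$-marked} edges of a path $(e_1,\dots,e_{2L})$ are the $e_{2j}$ with $j>\ell$.
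The path is \emph{$\ell$-open} for $(x,\xi)$ if it is directed in $x$, starts at $U(x)$, and has all its $\ell$-marked edges in $\xi$.
Let $\mu_\ell=a^{2L}\eta^{L-\ell}$.
The \emph{depth} of $(x,\xi)$ is the least $\ell$ for which at least $\mu_\ell/16$ paths are $\ell$-open.
By Lemma~\ref{lem:paths}(a), the depth is at most $L$.

\emph{Step 1: large depth is very unlikely.}
Fix $x\in N_\Gamma$, $\ell<L$, and two paths $Q_1,Q_2$ of length $2L$.
Let $Z$ count the $\ell$-open paths with no $\ell$-marked edge in $Q_1\cup Q_2$.
We claim that
\begin{equation}\label{eq:tail}
\P_\xi[Z<\mu_\ell/16]\le\tau_\ell\equiv C\exp\big(-c\min(4^\ell,M^c)\big).
\end{equation}
By enlarging $C$, we may assume that $\ell$ exceeds a large constant.
By Lemma~\ref{lem:overlap}(a) and eq.~\eqref{eq:weight}, the restriction involving $Q_1,Q_2$ excludes at most $C(4^{-\ell}+M^{-c})a^{2L}\le a^{2L}/8$ directed paths.
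Thus $\E Z\ge\mu_\ell/8$.

Let $\Delta$ be the sum, over ordered pairs of the remaining paths that share an $\ell$-marked edge, of the probability that both are $\ell$-open.
Equal paths are included.
A pair $(Q,P)$ contributes at most $\eta^{2(L-\ell)}a^{2L}\omega_Q(P)$.
Lemmas~\ref{lem:paths}(a) and~\ref{lem:overlap}(a) give $\Delta\le C\mu_\ell^2(4^{-\ell}+M^{-c})$.
Janson's inequality~\cite{Janson90} states that $\P[Z\le\E Z/2]\le\exp(-(\E Z)^2/(8\Delta))$.
This proves eq.~\eqref{eq:tail}.

\emph{Step 2: moving the token.}
Let $\ell$ be the depth of $(X,\xi)$.
Choose an $\ell$-open path uniformly at random, and reverse it to obtain $X'\in N_\Gamma$.
The observation $Y$ is unchanged.
For $x'\in N_\Gamma$ and a set of edges $\zeta$, define
\[
R_\ell(u,x',\zeta)=\frac{\P[U(X)=u,\ \text{depth}=\ell,\ X'=x',\ Y=x'\oplus\zeta]}{\P[X=x',\ Y=x'\oplus\zeta]} .
\]
The denominator is $w(\zeta)/|N_\Gamma|$.
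Summing over $x'$ and $\ell$ with $Y$ fixed shows that $\pi(u)=\E[\sum_\ell R_\ell(u,X,\xi)\mid Y]$.
By the inequalities of Jensen and Minkowski,
\begin{equation}\label{eq:mink}
\Big(\sum_u\E[\pi(u)^2]\Big)^{1/2}\le\sum_{\ell=0}^L\ \max_{x'}\Big(\sum_u\E_{\zeta\sim w}[R_\ell(u,x',\zeta)^2]\Big)^{1/2}.
\end{equation}

\emph{Step 3: the second moment.}
Fix $x'$ and $\ell$.
Let $\mathcal P_u$ be the set of paths of length $2L$ from $u$ to $U(x')$ whose reverse is directed in $x'$.
The procedure can reach $(x',\zeta)$ along $P\in\mathcal P_u$ only from $(x'\oplus P,\zeta\oplus P)$.
At depth $\ell$, it chooses each open path with probability at most $16/\mu_\ell$.
Hence
\begin{equation}\label{eq:density}
R_\ell(u,x',\zeta)\le16\,a^{-2L}\sum_{P\in\mathcal P_u}\Phi_P(\zeta)\,I_P(\zeta),
\end{equation}
where $I_P$ indicates that $(x'\oplus P,\zeta\oplus P)$ has depth $\ell$, and
\[
\Phi_P(\zeta)=\eta^{-(L-\ell)}\,\frac{w(\zeta\oplus P)}{w(\zeta)}\,1[\text{no $\ell$-marked edge of $P$ is in }\zeta].
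\]

The variable $\Phi_P$ is a product of independent factors, one for each edge $e$ of $P$.
An unmarked edge contributes $1/\lambda$ if $e\in\zeta$, and $\lambda$ otherwise.
A marked edge contributes $0$ if $e\in\zeta$, and $1/(1-\eta)$ otherwise.
Each factor has mean $1$.
For an edge shared by two paths, the product of its two factors has mean
\[
\frac1{\eta(1-\eta)}-3\le\frac1\eta,\qquad\lambda\le1,\qquad\text{or}\qquad\frac1{1-\eta}\le2,
\]
according to whether it is marked in neither path, in one, or in both.
Only $\ell$ of the even edges of $P$ are unmarked.
Therefore $\E[\Phi_P\Phi_Q]\le\eta^{-\ell}a^{2L}\omega_Q(P)$.

For $\ell\ge1$, the event $I_P=1$ implies the event in eq.~\eqref{eq:tail} at level $\ell-1$, with $x=x'\oplus P$ and $(Q_1,Q_2)=(P,Q)$.
The latter event depends only on $\zeta$ outside $P\cup Q$, so it is independent of $\Phi_P\Phi_Q$.
With $\tau_{-1}=1$, we obtain for all $\ell$ that
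\[
\E[\Phi_P\Phi_QI_P]\le\tau_{\ell-1}\,\eta^{-\ell}a^{2L}\omega_Q(P).
\]

Now square eq.~\eqref{eq:density} and sum over $u$.
There are at most $2a^{2L}$ paths $Q$ in $\bigcup_u\mathcal P_u$.
For each of them, Lemma~\ref{lem:overlap}(b) bounds the sum over $P$.
This gives
\[
\sum_u\E[R_\ell(u,x',\zeta)^2]\le C\,\tau_{\ell-1}\,\eta^{-\ell}/M .
\]
Since $\eta^{-L}$ is polynomial in $M$, the definition of $\tau_\ell$ gives $\sum_{\ell\le L}(\tau_{\ell-1}\eta^{-\ell})^{1/2}\le C$.
By eq.~\eqref{eq:mink}, $\sum_u\E[\pi(u)^2]\le C_1/M$ for a constant $C_1$.

\emph{Step 4: good vertices.}
Let $p_u=\E[\pi(u)]=\P[U(X)=u]$.
The vertices with $p_u<1/(4M)$ have total probability at most $1/4$.
So do those with $\E[\pi(u)^2]>4C_1p_u/M$.
Every other vertex satisfies $p_u^2\le\E[\pi(u)^2]\le4C_1p_u/M$.
Thus $p_u\le4C_1/M$ and $\E[\pi(u)^2]\le16C_1^2/M^2$, and there are at least $M/(8C_1)$ such vertices.
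\end{proof}

\paragraph{Necessary Samples for PSNE Recovery.}
Finally, we attach unknown parents to the hidden tokens.
Each parent has an effect only when a rare event occurs, and the learner cannot tell in which samples this happens.

\begin{theorem}[Necessary samples for PSNE recovery]\label{thm:nec}
There is an absolute constant $k_0$ with the following property.
Fix $k$, $q$, $\eta\in[0,1/2)$ and an integer $r\ge1$.
There are $c,\eps_0>0$ such that, for all large $n$ and $n^{-r}\le\eps\le\eps_0$:
\begin{enumerate}
\item[(a)] If $k\ge k_0$, then $m^*(\BS,\eta,\eps)\ge c\,n\log n/\eps$. If also $\eta\ge300q/k^2$, then $m^*(\BS,\eta,\eps)\ge c\,n^2\log n/\eps^2$.
\item[(b)] If $k\ge3$, then $m^*(\HS,\eta,\eps)\ge c\,n\log n/\eps$. If also $\eta>0$, then $m^*(\HS,\eta,\eps)\ge c\,n^2\log n/\eps^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove the quadratic bounds in Steps 1--4 and the linear bounds in Step~5.

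Make all actions other than $0$ and $1$ strictly dominated.
The probability of observing any such action does not depend on the true action.
Given that $0$ or $1$ is observed, it is wrong with a probability in $[\eta/q,1/2)$.
The observations can therefore be simulated from binary observations with flip probability $\eta/q$.
So we assume binary actions, with $\eta\ge300/k^2$ in part (a).

If $k_0$ is large enough, the prime number theorem for arithmetic progressions gives a prime $p\equiv1\pmod4$, $p\ge73$, such that $k/3\le b=p+1\le k/2-4$.
Then eq.~\eqref{eq:high} holds in part (a).

\emph{Step 1: building blocks.}
Every payoff has the polymatrix form $u_i(x)=x_ig_i(x)$, with $g_i$ affine in the actions of the parents.
\begin{itemize}
\item A \emph{free} player has $g_i=0$.
\item An \emph{AND} player has $g_i=h+h'-3/2$, where $h,h'$ are affine and take values in $\{0,1\}$ in equilibrium. Its unique best response is $hh'$.
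\item A \emph{guard} for an integer-valued affine function $h$ with $|h|\le K$ is a pair of players $i,j$ with $g_i=-h-1/2-Kx_j$ and $g_j=x_i-1/2$. If $h\ge0$, both best-respond exactly when $x_i=x_j=0$. If $h<0$, they would need $x_i=1-x_j$ and $x_j=x_i$, which is impossible.
\end{itemize}
A guard thus enforces $h\ge0$.
Its actions are the same in all equilibria, so observing them reveals nothing.

The \emph{orientation gadget} of order $M$ has a free player for each edge of $\Gamma$ and a guard for each $h_v$.
It has $(a+2)M$ players, and its equilibria correspond to $N_\Gamma$.
Its \emph{sites} are the good vertices.

The \emph{star gadget} of order $M$ has $M$ free players, which are its sites, and a guard for $1-x_u-x_v$ for each pair of them.
Put $h_u=x_u$.
It has $M^2$ players and $M+1$ equilibria.
Any two equilibria differ in at most two coordinates, so each has posterior probability at most $\lambda^{-2}/(M+1)$.

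In both gadgets, a site $u$ is \emph{occupied} if $h_u=1$.
At most one site of a gadget is occupied in any equilibrium.

\emph{Step 2: hidden rare events.}
We construct a disjoint union of gadgets with at most $n/2$ players, a constant $R$, and $J$ distinct $R$-tuples of sites, where $cn\le J\le n/(2R+4)$.
The sites of each tuple lie in different gadgets.
Let $E_j$ be the event that all sites of tuple $j$ are occupied, and let $Y^{\rm g}$ be the observation of the gadgets.
We require:
\begin{enumerate}
\item[(i)] In each equilibrium and for each $t\le R$, at most one of the distinct length-$t$ prefixes of the tuples is fully occupied. In particular, the events $E_j$ are disjoint.
\item[(ii)] $\P[E_j]\ge10\eps/J$ and $\E[\P(E_j\mid Y^{\rm g})^2]\le C(\eps/J)^2$.
\end{enumerate}
Different gadgets are independent, so both quantities in (ii) factor over the sites of a tuple.

For part (a), let $R=r+1$, and form $R$ groups of at most $n/(2R)$ players.
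The first group is one orientation gadget of order $M_0\ge cn$.
Each other group contains as many copies as fit of an orientation gadget of order $M_1\in[\gamma\eps^{-1/r}/2,\gamma\eps^{-1/r}]$, where $\gamma$ is a small constant.
At least one copy fits, because $M_1\le\gamma n$.
We choose $\eps_0$ after $\gamma$, so that $M_1$ is large enough for Lemma~\ref{lem:token}.
That lemma gives at least $J=\lfloor cn\rfloor$ sites in each group, with $c$ independent of $\gamma$.
Tuple $j$ consists of the $j$-th site of each group.
Condition (i) holds because the first entries are distinct sites of one gadget.
Also,
\[
\P[E_j]\ge\frac1{4M_0(4M_1)^r}\ge\frac\eps{4n(4\gamma)^r},\qquad
\E[\P(E_j\mid Y^{\rm g})^2]\le\frac C{(M_0M_1^r)^2}.
\]
This gives (ii) once $\gamma$ is small enough.

For part (b), let $R=3r+3$ and $J=\lfloor n/(2R+4)\rfloor$.
Take $R$ star gadgets of order $M$, where $M+1=\lfloor(J/(10\eps))^{1/R}\rfloor\le n^{1/3}$.
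For large $n$ and $\eps\le1/20$, we have $M^R\ge J/(20\eps)\ge J$.
Choose any $J$ distinct tuples whose $t$-th entry is a site of the $t$-th gadget.
Conditions (i) and (ii) follow from Step~1.

\emph{Step 3: the ensemble.}
For each distinct prefix of a tuple, add an AND player that plays $1$ exactly when the prefix is fully occupied.
Its inputs are $h_u$ for the last site $u$, and the player of the preceding prefix (the constant $1$ for prefixes of length one).
Add $J$ free players, with actions $\theta_1,\dots,\theta_J$.
For a permutation $\sigma$ of $\{1,\dots,J\}$, add $J$ AND players with equilibrium actions
\[
z_j=1[E_j]\,\theta_{\sigma(j)} .
\]
All remaining players have the dominant action $0$.
Call this game $\G_\sigma$, and let $N_\sigma=\NE(\G_\sigma)$.

In part (b), every player has at most three parents.
In part (a), an edge player interacts with $2(b-1)$ edge players, four guard players and at most four prefix players.
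Every other player interacts with at most $2b+2$ players.
Since $2b+6\le k$, we have $\G_\sigma\in\BS$.

An element of $N_\sigma$ is determined by an equilibrium of the gadgets and an arbitrary $\theta$.
Only $z$ depends on $\sigma$.
Since the $E_j$ are disjoint,
\[
\rho(N_\sigma,N_{\sigma'})=\frac12\sum_{j:\,\sigma(j)\ne\sigma'(j)}\P[E_j].
\]
At most $2^J\lceil J/2\rceil!$ permutations differ from a given one in at most $J/2$ places.
A greedy choice therefore gives a set $\Sigma$ of permutations that pairwise differ in more than $J/2$ places, with $\log|\Sigma|\ge\frac14J\log J$ for large $J$.
By (ii), their PSNE sets are pairwise more than $2\eps$ apart.
Thus an estimate within distance $\eps$ identifies $\sigma$.
For $\sigma$ uniform on $\Sigma$, Fano's inequality~\cite{Cover06} shows that success with probability $2/3$ requires
\begin{equation}\label{eq:fano}
\MI(\sigma;S)\ge\tfrac23\log|\Sigma|-\log2\ge c\,n\log n .
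\end{equation}

\emph{Step 4: information in a noisy sample.}
Reveal $\theta$ to the learner.
Let $Y^0$ be the observation of all players other than $\theta$ and $z$.
The distribution of $(Y^0,\theta)$ does not depend on $\sigma$.
Let $\pi_j=\P(E_j\mid Y^0)$.
By (i), at most $R$ prefix players play $1$ in any equilibrium.
So the likelihood of their observations varies by a factor of at most $\lambda^{-2R}$ between equilibria, and $\pi_j\le\lambda^{-2R}\P(E_j\mid Y^{\rm g})$.

Given $(Y^0,\theta)$, the vector $z$ is the $j$-th unit vector with probability $\pi_j\theta_{\sigma(j)}$, and is zero with the remaining probability.
Compare its observation with an observation of the zero vector.
The likelihood ratio is
\[
1+\sum_j\pi_j\theta_{\sigma(j)}(\phi_j-1),
\]
where $\phi_j$ is $1/\lambda$ if $z_j$ is observed as $1$, and $\lambda$ otherwise.
Under the reference distribution, the $\phi_j$ are independent with mean $1$ and variance at most $1/\eta$.
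The Kullback--Leibler divergence is at most the $\chi^2$ divergence.
Hence one sample has divergence at most
\[
\frac1\eta\sum_j\E[\pi_j^2]\le\frac{C\eps^2}n
\]
from a distribution that does not depend on $\sigma$.
It follows that $\MI(\sigma;S)\le Cm\eps^2/n$.
With eq.~\eqref{eq:fano}, this proves both quadratic bounds.

\emph{Step 5: information in a noiseless sample.}
For the linear bounds, use the ensemble built for flip probability $1/4$, whatever the actual noise, and reveal the equilibria themselves.
The coordinates other than $z$ are independent of $\sigma$.
Given them, $z$ is zero unless some $E_j$ occurs, and then it has two possible values.
By (ii) and Jensen's inequality, $\P[E_j]\le C\eps/J$.
Thus $\MI(\sigma;S)\le m\log2\sum_j\P[E_j]\le Cm\eps$.
With eq.~\eqref{eq:fano}, this proves both linear bounds.
\end{proof}

\paragraph{Remark.}
The games in part (a) have at most $k$ parents and four children per player.
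Every game with these two bounds has interaction degree at most $5k$.
So that class also has a transition at $\eta=\Theta(1/k^2)$.

The existence of two regimes does not depend on ties.
Replace each free player by two players who want to match each other, which makes all equilibria strict and raises the interaction degree by at most one.
For binary actions, two noisy copies of a bit can be simulated from one copy with flip probability $\eta^2/(\eta^2+(1-\eta)^2)\ge\eta^2$.
Hence the quadratic bound in part (a) holds for binary games with only strict equilibria once $\eta\ge18/k$.

\section{Concluding Remarks}

Several questions remain.
Our two noise thresholds differ by a factor that depends only on the number of actions.
We do not know whether the exponent of $n$ jumps from $1$ to $2$ at a single noise rate, or takes intermediate values inside this window.
It would be useful to know for which games the rate of Theorem~\ref{thm:low} can be attained in polynomial time.
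Non-uniform selection among equilibria, and noise that is correlated between players, also remain to be studied.

\end{document}
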